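\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sel}{\operatorname{sel}}
\newcommand{\ag}{a_{\mathrm g}}
\newcommand{\ac}{a_{\mathrm c}}

\begin{document}

\title{Sharp Scaling Thresholds for Dimension-Free Finite-Time Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how weak the scaling of a gradient--momentum flow can be if its settling time is to be bounded independently of the dimension. We allow every flow whose vector field is H\"older continuous of exponent $1+\alpha\in(0,1)$, with a fixed constant, in the gradient and in any number of momentum states. The field may depend on time. The objectives are smooth and gradient dominated of order $p>2$ on a sublevel set, with a sufficiently small dominance constant. A dimension-free settling time from that set is possible if and only if $\alpha<-(p-2)/(p-1)$, which is the threshold of the scaled gradient flow without momentum. For convex objectives it is possible if and only if $\alpha<-2(p-2)/(3p-2)$. The convex threshold is attained by a time-periodic flow that is globally finite-time stable.
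\end{abstract}

\section{Introduction}

A continuous-time optimization method with a Lipschitz vector field cannot reach its equilibrium in finite time. Finite-time methods therefore give up some regularity near the minimizer \cite{bhat}, by normalizing the gradient \cite{cortes} or by scaling it with a negative power $\alpha$ of its norm \cite{romero}. For objectives that are gradient dominated of order $p$, Romero and Benosman \cite{romero} showed that the scaled gradient flow converges in finite time when $\alpha<-(p-2)/(p-1)$.

Zhou, Li and Nagahara \cite{zhou} applied such a scaling to heavy-ball and proportional--integral dynamics. For $p>2$ their condition is $-1\le\alpha<-2(p-2)/p$, which requires $p<4$. More recently, Shi \cite{shi} proved finite-time stability of several inertial flows at flat minima, under additional structural conditions. His powered-gradient flow needs a gradient power below $1/(p-1)$, the same loss of regularity as in \cite{romero}.

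A premise of \cite{zhou} is that an optimizer has no plant, so its vector field can be designed freely. It is then natural to ask which relation between $\alpha$ and $p$ is forced on \emph{every} design, and whether momentum can improve it. Existing lower bounds do not answer this. Those of Muehlebach and Jordan \cite{mj} concern exponential rates at nondegenerate minima. Oracle bounds \cite{ny,yue,masiha} count queries, whereas a flow reads the gradient at a continuum of points.

We answer the question for settling times that do not depend on the dimension $n$, which is the type of guarantee given by the Lyapunov estimates of \cite{romero,zhou}. Of the flow in \cite{zhou} we keep only the H\"older exponent $1+\alpha$ of its field. The contributions are as follows.

We construct objectives on which every such flow needs a time that grows with $n$, unless $\alpha<-(p-2)/(p-1)$. Thus momentum cannot improve the threshold of \cite{romero} on general objectives. On convex objectives it can, and the exact threshold is $\alpha<-2(p-2)/(3p-2)$. Here the matching flow is time-periodic and uses several momentum vectors. We also give an autonomous flow with one momentum vector that works on convex objectives for $\alpha<-(p-2)/p$, which is half the exponent required in \cite{zhou}.

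Both thresholds come from one observation: moving a distance $r$ in response to new information takes a time of order $r^{|\alpha|}$. The closest discrete result is that of Carmon et al.\ \cite{ball}, who showed that about $r^{-2/3}$ calls to an oracle minimizing over balls of radius $r$ are necessary and sufficient for convex minimization in the unit ball. Our convex construction applies this trade-off recursively, using only gradients and Lipschitz operations.

Section~\ref{sec:pre} fixes the classes of objectives. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:num} compares the thresholds numerically.

\section{Preliminaries}\label{sec:pre}

Throughout, $n\ge2$, $p>2$, $\alpha\in(-1,0)$ and $a:=-\alpha$. Norms are Euclidean, and $\B(y,r)$ is the closed ball. The projection onto $\B(0,r)$ is $\sat_r$, and $\lceil u\rfloor:=\|u\|^\alpha u$ with $\lceil0\rfloor=0$. The letters $c,C$ denote positive constants that may change between occurrences. They depend at most on $p$, $\alpha$ and the constant $\mu$ below, and never on $n$. A function is \emph{$1$-smooth} if its gradient is $1$-Lipschitz. Other smoothness constants reduce to this one by rescaling the variable.

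An equilibrium is \emph{globally finite-time stable} if it is Lyapunov stable and every solution, from any initial time and state, reaches it in finite time and stays there.

\begin{definition}
Fix $\mu>0$. The class $\mathcal F_n$ consists of the $1$-smooth $f\in C^2(\R^n)$ whose only stationary point is a global minimizer $\theta^\star$, with value $f^\star$, and which satisfy
\begin{equation}\label{eq:dom}
\tfrac{p-1}{p}\|\nabla f(\theta)\|^{\frac p{p-1}}\ge\mu^{\frac1{p-1}}\bigl(f(\theta)-f^\star\bigr)\qquad\text{whenever }f(\theta)-f^\star\le1 .
\end{equation}
The class $\mathcal C_n$ consists of the convex members of $\mathcal F_n$.
\end{definition}

We impose \eqref{eq:dom} only on a sublevel set because no nonconstant $1$-smooth function satisfies it everywhere \cite[Thm.~2.1]{masiha}. Recall that $1$-smoothness gives $\|\nabla f\|^2\le2(f-f^\star)$. We also need two standard estimates.

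\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $\Psi$ is $\Lambda$-Lipschitz and $\Psi(0)=0$, then $\|z\|^\alpha\Psi(z)$ is $(1-a)$-H\"older with constant $4\Lambda$. The map $r^{-a}\sat_r$ is $(1-a)$-H\"older with constant $2$.
\item There is $\Gamma=\Gamma(p,\mu)\ge1$ such that, for all $f\in\mathcal F_n$,
\begin{equation}\label{eq:growth}
\|\theta-\theta^\star\|\le\Gamma\,(f(\theta)-f^\star)^{1/p}\qquad\text{whenever }f(\theta)-f^\star\le1 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $\|z\|\ge\|z'\|>0$. Since $\|z'\|(\|z'\|^{-a}-\|z\|^{-a})\le\|z\|^{-a}(\|z\|-\|z'\|)$, the values at $z$ and $z'$ differ by at most $2\Lambda\|z\|^{-a}\|z-z'\|$. Now use $\|z\|\ge\|z-z'\|/2$. The second claim follows from $\min\{t,2r\}\le t^{1-a}(2r)^a$.

2) Along $\dot\theta=-\nabla f$, inequality \eqref{eq:dom} gives $\frac{d}{dt}(f-f^\star)^{1/p}\le-c\|\dot\theta\|$. The trajectory therefore has length at most $c^{-1}(f(\theta)-f^\star)^{1/p}$. Its limit is stationary, so it equals $\theta^\star$.
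\end{proof}

\section{Main results}\label{sec:main}

We consider the problem $\min_{\theta\in\R^n}f(\theta)$ for $f\in\mathcal F_n$. The designer knows $n$, $p$ and $\mu$, and observes $f$ only through $\nabla f(\theta(t))$.

\subsection{H\"older gradient--momentum flows}

\begin{definition}
An \emph{$\alpha$-flow} is a system
\begin{equation}\label{eq:flow}
(\dot\theta,\dot v)=\Phi(t,z),\qquad z=(\nabla f(\theta),v)\in\R^n\times\R^d,
\end{equation}
where $d\ge0$ is arbitrary, $\Phi$ is continuous, $\Phi(t,0)=0$, and
\begin{equation}\label{eq:holder}
\|\Phi(t,z)-\Phi(t,z')\|\le\|z-z'\|^{1+\alpha}\qquad\text{for all }t,z,z' .
\end{equation}
The design includes an initial value $v(0)=v_0$ with $\|v_0\|\le1$.
\end{definition}

The constant $1$ in \eqref{eq:holder} fixes the unit of time: a constant $K$ divides all times below by $K$. The flow of \cite{zhou},
\[
\dot\theta=\|z\|^\alpha\bigl(-(1-\beta)\nabla f+\beta v\bigr),\qquad
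\dot v=-\kappa\|z\|^\alpha\bigl(\gamma\nabla f+(1-\gamma)v\bigr),
\]
is an $\alpha$-flow in a unit of time that does not depend on $n$, by Lemma~\ref{lem:basic}.

For a solution of \eqref{eq:flow}, consider the time $\inf\{T:\theta(t)=\theta^\star\text{ for all }t\ge T\}$. The \emph{settling time} of the flow on a class $\mathcal G$ is the supremum of this time over $f\in\mathcal G$, over $\theta(0)$ with $f(\theta(0))-f^\star\le1$, and over all solutions. Let $\mathcal T_\alpha(\mathcal G)$ be the infimum of the settling time over all $\alpha$-flows. Define
\[
\ag:=\frac{p-2}{p-1},\qquad \ac:=\frac{2(p-2)}{3p-2}.
\]

\begin{theorem}\label{thm:main}
Let $p>2$ and $\alpha=-a\in(-1,0)$.
\begin{enumerate}
\item There is $\mu_p>0$ such that the following holds for $\mu\le\mu_p$. Let $(\mathcal G_n,a_*)$ be $(\mathcal F_n,\ag)$ or $(\mathcal C_n,\ac)$. Then, for all sufficiently large $n$,
\[
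\mathcal T_\alpha(\mathcal G_n)\ge c\log n\quad\text{if }a=a_*,\qquad
\mathcal T_\alpha(\mathcal G_n)\ge n^{c}\quad\text{if }a<a_* .
\]
\item If $a>\ag$, then $\mathcal T_\alpha(\mathcal F_n)\le C$.
\item If $a>\ac$, there is a time-periodic $\alpha$-flow with $d\le Cn$ whose settling time on $\mathcal C_n$ is at most $C$. For every $f\in\mathcal C_n$, its equilibrium $(\theta^\star,0)$ is globally finite-time stable.
\item For every $a\in(0,1)$, the statement of part 3 holds with $d\le Cn^2$ and settling time at most $n^C$.
\end{enumerate}
In particular, for $\mu\le\mu_p$, the sequence $\mathcal T_\alpha(\mathcal F_n)$ is bounded if and only if $a>\ag$, and $\mathcal T_\alpha(\mathcal C_n)$ is bounded if and only if $a>\ac$.
\end{theorem}

Part 2 is due to \cite{romero}. Indeed, along $\dot\theta=-\frac14\lceil\nabla f\rfloor$ the gap $e=f-f^\star$ satisfies $\dot e\le-c\,e^{(2-a)(p-1)/p}$, and this exponent is below $1$ exactly when $a>\ag$. Before proving the other parts, we note two consequences.
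\begin{itemize}
\item Momentum is essential for the gain in parts 3 and 4. If $d=0$ and $f=c\|\theta\|^p$ near the origin, then \eqref{eq:holder} gives $\|\dot\theta\|\le C\|\theta\|^{(p-1)(1-a)}$. For $a\le\ag$ the origin is never reached.
\item On convex objectives, the need to match $\alpha$ with $p$ comes entirely from high dimension. By part 4, any negative $\alpha$ suffices for each fixed $n$.
\end{itemize}

\subsection{Lower bounds}

The following lemma adapts the resisting oracle of \cite{ny} to continuous time. Given orthonormal vectors $u_k$, we write $x_k=\langle u_k,\theta\rangle$.

\begin{lemma}\label{lem:chain}
Let $1\ge\delta_1\ge\dots\ge\delta_N>0$. Let $H_1,\dots,H_N$ be subspaces of $\R^n$, not necessarily distinct, each of dimension greater than $N+2(N+2)^{1/a}/\delta_N$. Suppose that every orthonormal family $u_k\in H_k$ defines functions $f_k=\phi_0+\dots+\phi_k$, $0\le k\le N$, where $\phi_k$ depends only on $u_1,\dots,u_k$, and that
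\begin{enumerate}
\item[(a)] each $f_k$ is $1$-smooth and $\|\nabla f_k(0)\|\le1$;
\item[(b)] $\|\nabla\phi_k\|\le\delta_k$ everywhere, for $k\ge1$;
\item[(c)] $\nabla\phi_k(\theta)=0$ if $k\ge2$, $|x_{k-1}|\le\delta_{k-1}$ and $|x_k|\le\delta_k$.
\end{enumerate}
Put $t_k=\frac14\sum_{i\le k}\delta_i^a$. Then for every $\alpha$-flow there are a family $(u_k)$ and a solution for $f_N$, with $\theta(0)=0$, such that $|x_N(t)|\le\delta_N$ on $[0,t_N]$.
\end{lemma}

\begin{proof}
Let $X=(\theta,v)$ solve \eqref{eq:flow} for some $f_k$, with $X(0)=(0,v_0)$. Put $\ell(t)=2+\int_0^t\|\dot X\|$. By (a), $\|z\|\le\|X\|+1\le\ell$, so $\dot\ell\le\ell^{1-a}$. Hence solutions, which exist by Peano's theorem, extend to all $t\ge0$. Their length on $[0,t_N]$ is at most $(N+2)^{1/a}$.

We construct $u_k$ and a solution $X^k$ for $f_k$ by induction, so that
\begin{equation}\label{eq:ind}
|\langle u_k,\theta^k(t)\rangle|\le\delta_k\qquad\text{on }[0,t_k].
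\end{equation}
Let $X^0$ be any solution for $f_0$, and suppose $X^{k-1}$ is given. The curve $\theta^{k-1}([0,t_N])$ lies within distance $\delta_N/2$ of a set of at most $1+2(N+2)^{1/a}/\delta_N$ points. Choose a unit vector $u_k\in H_k$ orthogonal to these points and to $u_1,\dots,u_{k-1}$. Then
\begin{equation}\label{eq:half}
|\langle u_k,\theta^{k-1}(t)\rangle|\le\delta_k/2\qquad\text{on }[0,t_N].
\end{equation}
By (c), \eqref{eq:half} and the induction hypothesis, $X^{k-1}$ also solves the system for $f_k$ on $[0,t_{k-1}]$. (For $k=1$ this interval is a point.) Continue it from $t_{k-1}$ to a solution $X^k$ for $f_k$.

By (a) and (b), the two arguments of $\Phi$ differ by at most $\|X^k-X^{k-1}\|+\delta_k$. As long as $\|X^k-X^{k-1}\|\le\delta_k$, condition \eqref{eq:holder} therefore gives $\|\dot X^k-\dot X^{k-1}\|\le2\delta_k^{1-a}$. Since $t_k-t_{k-1}=\delta_k^a/4$, we obtain $\|X^k-X^{k-1}\|\le\delta_k/2$ on $[0,t_k]$. Together with \eqref{eq:half}, this proves \eqref{eq:ind}.
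\end{proof}

We now build two families of objectives in which $\delta_k$ decays slowly. The first uses product links of the type introduced in \cite{cdhs}. The second is a variant of Nesterov's chain \cite{nesterov}, with dead zones as in \cite{ws}.

\begin{lemma}\label{lem:hard}
Let $N=2^J-1$, and let $\R^n=E_0\oplus\dots\oplus E_{J-1}$ be an orthogonal decomposition. Put $H_k=E_j$ for $2^j\le k<2^{j+1}$. For each pair $(\mathcal G_n,a_*)$ in Theorem~\ref{thm:main} there are nonincreasing numbers $\delta_k\in[c\,k^{-1/a_*},1]$ and $C^\infty$ functions $\phi_k$ satisfying (a)--(c), such that for every orthonormal family $u_k\in H_k$ and every $\mu\le\mu_p$,
\[
f_N\in\mathcal G_n,\qquad f_N(0)-f_N^\star\le1,\qquad\langle u_N,\theta^\star\rangle>\delta_N .
\]
Here $c$ and $\mu_p$ depend only on $p$.
\end{lemma}

\begin{proof}
In this proof all constants depend only on $p$, and $f=f_N$. We construct functions that satisfy (c) and
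\begin{equation}\label{eq:bounds}
\nabla\phi_0(0)=0,\qquad\|\nabla^2\phi_k\|\le C\ \ (k\ge0),\qquad\|\nabla\phi_k\|\le C\delta_k\ \ (k\ge1),\qquad\|\theta^\star\|\le C .
\end{equation}
For $k\ge1$, $\phi_k$ will depend only on $x_{k-1}$ and $x_k$. Summing the even and odd terms separately then gives $\|\nabla^2f_k\|\le C$. Multiplying all $\phi_k$ by one small constant thus yields (a), (b) and $f(0)-f^\star\le1$. We call this step normalization.

\textbf{Case I: general objectives.} Let $\delta_k=k^{-1/\ag}$, $y_k=x_k/\delta_k$ and $y_0:=3$. Take a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Take a smooth $\chi\ge0$ such that $\chi'$ has compact support, $0\le\chi'\le3$, and $\chi'=3$ on $[-1,3]$. Then
\begin{equation}\label{eq:chi}
y-\chi'(y)\le-1\quad(y<2),\qquad|y-\chi'(y)|\ge|y-3|\quad(y\ge2).
\end{equation}
Define
\[
\phi_0=\tfrac12\|\theta\|^2,\qquad\phi_k=-\delta_k^2\,\psi(y_{k-1})\chi(y_k),\qquad\theta^\star=3\sum_{k=1}^N\delta_ku_k .
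\]
Properties (c) and \eqref{eq:bounds} follow from $\delta_k\le\delta_{k-1}$ and $\sum\delta_k^2\le C$. The components $g_i=\langle u_i,\nabla f\rangle$ are
\begin{equation}\label{eq:gi}
g_i=\delta_i\Bigl[y_i-\psi(y_{i-1})\chi'(y_i)-\frac{\delta_{i+1}^2}{\delta_i^2}\psi'(y_i)\chi(y_{i+1})\Bigr],
\end{equation}
where the last term is absent for $i=N$. On the orthogonal complement of the $u_i$, the vectors $\nabla f(\theta)$ and $\theta-\theta^\star$ have the same component.

Let $k$ be the first index with $y_k<2$, or $k=N+1$ if there is none. For $i<k$, \eqref{eq:chi} and \eqref{eq:gi} give $|x_i-3\delta_i|\le|g_i|$. For $i\ge k$, \eqref{eq:gi} gives $|x_i-3\delta_i|\le|g_i|+C\delta_i$. If $k\le N$, then $g_k\le-\delta_k$ by \eqref{eq:chi}, and so
\[
\sum_{i\ge k}\delta_i^2\le Ck\delta_k^2=C\delta_k^{p/(p-1)}\le C\|\nabla f\|^{p/(p-1)} .
\]
In all cases,
\[
\|\theta-\theta^\star\|^2\le2\|\nabla f(\theta)\|^2+C\|\nabla f(\theta)\|^{p/(p-1)} .
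\]
Since $f$ is coercive, $\theta^\star$ is its minimizer and its only stationary point. After normalization, smoothness gives $f-f^\star\le C\|\nabla f\|^{p/(p-1)}$ wherever $\|\nabla f\|\le1$. The same bound is trivial where $\|\nabla f\|>1$ and $f-f^\star\le1$. This is \eqref{eq:dom} for small $\mu$.

\textbf{Case II: convex objectives.} Put $q=2/(p-2)$, so that $q+\frac32=1/\ac$ and $2+2q=pq$. Let
\[
\xi_k=(k+1)^{-q-1/2},\qquad\Delta_k=\xi_{k-1}-\xi_k,\qquad\delta_k=\Delta_{k+1}/4 .
\]
The sequence $\Delta_k$ decreases, and both $\Delta_k$ and $\delta_k$ are of order $k^{-1/\ac}$. Let $D$ be the matrix equal to $4^{-j}I$ on $E_j$. Then $Du_k=d_ku_k$ with $d_k\le4k^{-2}$, and hence
\[
s_k:=\sum_{i=k}^Nd_i\xi_i\le C\Delta_k .
\]
Let $\Pi_j$ be the orthogonal projection onto $E_j\oplus\dots\oplus E_{J-1}$, with $\Pi_j=0$ for $j\ge J$. Put $\rho_j=\sqrt{2/q}\,2^{-jq}$. Take a smooth convex $h$ with $h=0$ on $(-\infty,\frac12]$ and $h'=1$ on $[1,\infty)$, and note that $h(1)>0$. With $x_0:=\xi_0$, define
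\[
W(\theta)=\sum_{j<J}4^{-j}\rho_j^2\,h\Bigl(\frac{\|\Pi_j\theta\|}{\rho_j}\Bigr),\qquad
\phi_0=\tfrac12\langle D\theta,\theta\rangle+W,\qquad
\phi_k=s_k\Delta_k\,h\Bigl(\frac{x_{k-1}-x_k}{\Delta_k}\Bigr),
\]
and $\theta^\star=\sum_{k=1}^N\xi_ku_k$. These functions are smooth and convex. The $j$th term of $W$ has Hessian of norm at most $C4^{-j}$, so \eqref{eq:bounds} holds. Property (c) holds because $\delta_{k-1}+\delta_k\le\Delta_k/2$.

Comparison with an integral gives $\|\Pi_j\theta^\star\|\le\rho_j/2$, so $W$ and $\nabla W$ vanish at $\theta^\star$. With $s_{N+1}=0$,
\[
\nabla f(\theta^\star)=\sum_{k=1}^N(d_k\xi_k+s_{k+1}-s_k)u_k=0 .
\]
Since $f$ is strictly convex, $\theta^\star$ is its only stationary point. Also $\xi_N>\delta_N$. For $e=\theta-\theta^\star$, convexity of the links gives
\[
f(\theta)-f^\star\ge\tfrac12\langle De,e\rangle+W(\theta).
\]

Suppose $0<\|e\|\le4\rho_0$. Let $j\ge1$ be the first index with $\rho_j<\|e\|/4$, so that $\rho_j\ge c\|e\|$. If $\|e-\Pi_je\|\ge\|e\|/2$, then $\frac12\langle De,e\rangle\ge4^{-j}\rho_j^2$. Otherwise $\|\Pi_je\|>2\rho_j$. Then $j<J$ and $\|\Pi_j\theta\|\ge\rho_j$, so $W(\theta)\ge h(1)4^{-j}\rho_j^2$. Since $4^{-j}\rho_j^2=c\rho_j^p$, both cases give $f-f^\star\ge c\|e\|^p$.

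By convexity, $f-f^\star\ge c\min\{\|e\|^p,\|e\|\}$ everywhere. After normalization, we therefore have $\|e\|\le C(f-f^\star)^{1/p}$ wherever $f-f^\star\le1$. Combining this with $f-f^\star\le\|\nabla f\|\,\|e\|$ proves \eqref{eq:dom} for small $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
For the sequences of Lemma~\ref{lem:hard} and $N\ge2$, the dimension condition of Lemma~\ref{lem:chain} can be met as soon as $n\ge N^C$. For large $n$ we may thus take $N=2^J-1\ge n^c$. The resulting solution has $\theta(t)\ne\theta^\star$ up to time
\[
t_N\ge c\sum_{k\le N}k^{-a/a_*}.
\]
This is at least $c\log N$ if $a=a_*$, and at least $cN^{1-a/a_*}$ if $a<a_*$.
\end{proof}

\subsection{Realizing an iteration by a flow}

Lemma~\ref{lem:chain} charges a time of order $r^a$ for a step of length $r$. We now show that a flow can perform such a step in that time. Consider an iteration with memory $\omega_k\in\R^{d_0}$, $\omega_0=0$, of the form
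\begin{equation}\label{eq:iter}
(\theta_{k+1}-\theta_k,\ \omega_{k+1})=A_k\bigl(\omega_k,\ \nabla f(\theta_k),\ f(\theta_k)-f(\theta_0)\bigr),
\end{equation}
where each $A_k$ is locally Lipschitz. Let $r_k>0$ and $S=\sum_kr_k^a<\infty$. We call the iteration \emph{admissible with cost $S$} if
\begin{enumerate}
\item[(i)] $\|\theta_{k+1}-\theta_k\|\le r_k$ and $f(\lim\theta_k)\le f(\theta_0)$, for every convex $1$-smooth $f$ and every $\theta_0$;
\item[(ii)] $\theta_k=\theta_0$ for all $k$ when $f\equiv0$;
\item[(iii)] $\lim\theta_k=\theta^\star$ when $f\in\mathcal C_n$ and $f(\theta_0)-f^\star\le1$.
\end{enumerate}
Simulating an iteration with two alternating registers is a classical device \cite{branicky}, as is periodic feedback for finite-time stabilization \cite{coron}. What we need in addition is a H\"older constant that does not depend on the Lipschitz constants of the $A_k$.

\begin{lemma}\label{lem:real}
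Given an admissible iteration with cost $S$, there is a time-periodic $\alpha$-flow with $d=n+2d_0+3$ whose settling time on $\mathcal C_n$ is at most $(2+S)^C$. For every $f\in\mathcal C_n$, its equilibrium $(\theta^\star,0)$ is globally finite-time stable.
\end{lemma}

\begin{proof}
\textbf{Preparation.} Let $G=3+\sum r_k\le3+S^{1/a}$. At step $0$, store $\lambda=\min\{1,(3-\|\nabla f(\theta_0)\|)_+\}$ in one extra memory coordinate, and run the iteration on $\lambda f$. This preserves (i)--(iii), because $\lambda=1$ in the situation of (iii).

If $\lambda>0$, then $\|\nabla f\|\le G$ on the polygon through the $\theta_k$. If $\lambda=0$, the iteration does not move. Hence replacing $\nabla f$ by $\sat_G\nabla f$ in \eqref{eq:iter} changes no run. By induction, the arguments of each $A_k$ now lie in a bounded set that does not depend on $f$ or $\theta_0$. Subtracting from $\omega_k$ its value for $f\equiv0$ makes $A_k(0)=0$. Composing $A_k$ with the projection onto a large ball makes it bounded and globally Lipschitz.

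\textbf{One step.} The state $v$ consists of a scalar $\varphi$, a buffer $b\in\R^n$ and two memory registers. At the start of step $k$ we shall have $\theta=\theta_k$, $\varphi=f(\theta_k)-f(\theta_0)$ and $b=0$. One register, $w$, holds $\eta_k\omega_k$, and the other, $w'$, is zero. Here $\eta_0=1$, and the later scales $\eta_k$ are chosen below. The step has four phases, in which unlisted variables are frozen.
\begin{enumerate}
\item \emph{Compute.} For a time $r_k^a$, let $(\dot b,\dot w')=\eta_{k+1}r_k^{-a}A_k(w/\eta_k,\sat_G\nabla f,\varphi)$. Choose $\eta_{k+1}\in(0,1)$ so small that this field is $1$-Lipschitz, its norm is at most $\min\{1,r_k^{1-a}\}$, and $\eta_{k+1}\sup\|A_k\|\le r_{k+1}$. The phase ends with $b=\eta_{k+1}(\theta_{k+1}-\theta_k)$ and $w'=\eta_{k+1}\omega_{k+1}$.
\item \emph{Amplify.} Let $R(t)$ increase from $\eta_{k+1}r_k$ to $r_k$ according to $\dot R=R^{1-a}$. This takes less than $r_k^a/a$, however small $\eta_{k+1}$ is. Let $\dot b=R^{-a}\sat_R b$. Since $\|b\|\le R$ initially, $b/R$ is constant. The phase ends with $b=\theta_{k+1}-\theta_k$.
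\item \emph{Move.} For a time $r_k^a$, let $\dot\theta=r_k^{-a}\sat_{r_k}b$ and $\dot\varphi=\langle\sat_G\nabla f,\,r_k^{-a}\sat_{r_k}b\rangle$. This updates $\theta$ and $\varphi$ as required.
\item \emph{Erase.} For a time $r_k^a/a$, let $\dot b=-\lceil\sat_{r_k}b\rfloor$ and $\dot w=-\lceil\sat_{r_k}w\rfloor$. Both vectors have norm at most $r_k$, so both reach zero. The registers then exchange roles.
\end{enumerate}
All steps together take a time at most $4S/a$. By Lemma~\ref{lem:basic} and $r_k\le G$, the fields of step $k$ have H\"older constant at most $CG$ and norm at most $CGr_k^{1-a}$. Step $k$ therefore moves any state by at most $CGr_k$. All steps together move it by at most some $U\le CG^2$.

\textbf{The periodic flow.} A period begins with a \emph{reset} $\dot\theta=-\lceil\nabla f\rfloor$, $\dot v=-\lceil v\rfloor$ of duration $(U+1)^a/a$, which is followed by all the steps. The reset does not increase $f$, and it reduces $\|v\|$ to at most $(\|v\|-U-1)_+$.

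Run each phase at a continuous speed in $[0,2]$ that has mean $1$ and vanishes at both ends of the phase. The field is then continuous in $t$. This includes the end of the period, because $r_k\to0$. Finally, slow time by a factor $CG$ to obtain \eqref{eq:holder}. The period is at most $(2+S)^C$.

\textbf{Convergence.} Let $\|v(0)\|\le1$ and $f(\theta(0))-f^\star\le1$. The first reset makes $v=0$, and by (iii) the period ends with $\theta=\theta^\star$ and $\|v\|\le U$. The next reset keeps $\theta=\theta^\star$ and returns $v$ to zero.

From an arbitrary state, after finitely many periods every reset ends with $v=0$. From then on, by (i), the steps of a period do not increase $f$ overall. While $f-f^\star>1$, convexity and \eqref{eq:growth} give $\|\nabla f\|\ge1/\Gamma$, so each reset decreases $f$ by a fixed amount. Thus $f-f^\star\le1$ at the end of some reset, and the preceding argument applies.

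\textbf{Stability.} Phases 1--3 have Lipschitz fields that vanish at $(\theta^\star,0)$. Each of them increases the distance to this point by at most a fixed factor. Erase and reset phases do not increase that distance. The steps of index at least $k$ move the state by at most $CG\sum_{i\ge k}r_i$, which tends to zero. Hence a solution at the equilibrium stays there. A solution starting sufficiently near it stays in any prescribed neighborhood for three periods, and by then it has reached the equilibrium.
\end{proof}

\subsection{Attaining the convex threshold}

It remains to find an iteration of bounded cost. We nest accelerated methods on balls of increasing radii, so that almost all steps are very short. The innermost method is a truncated Polyak step \cite{polyak}. The outer loops use the coupling of accelerated level methods \cite{lan}. A related alternative between descent and a deep cut appears in \cite{mbgm}.

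To select the better of two points in a Lipschitz way, define
\[
\sel_\epsilon(x,x')=x+\min\{1,(f(x)-f(x'))_+/\epsilon\}\,(x'-x).
\]
If $f$ is convex, then
\begin{equation}\label{eq:sel}
f(\sel_\epsilon(x,x'))\le\min\{f(x),\,f(x')+\epsilon\}.
\end{equation}
Fix $R_0>0$ and integers $Q\ge M\ge4$. Put
\[
\tau=1/M,\qquad R_j=M^{3j/2}R_0,\qquad\epsilon_j=2(3M)^jR_0^2 .
\]
The routine $\mathcal A_j$ takes a point $y$ and a level $\ell\in\R$, and returns two points $(x,\zeta)$. For $j=0$,
\[
x=\zeta=y-\frac eH\nabla f(y),\qquad e=(f(y)-\ell)_+,\qquad H=\max\{\|\nabla f(y)\|^2,\ e^2/R_0^2,\ R_0^2\}.
\]
For $j\ge1$, set $x_0=\zeta_0=y$, perform for $i=0,\dots,Q-1$
\begin{equation}\label{eq:rec}
\begin{aligned}
y_i&=(1-\tau)x_i+\tau\zeta_i,&\ell_i&=(1-\tau)f(x_i)+\tau\ell,\\
(x_i',\zeta_i')&=\mathcal A_{j-1}(y_i,\ell_i),&\hat\zeta_i&=\zeta_i+M(\zeta_i'-y_i),\\
x_{i+1}&=\sel_{\epsilon_{j-1}}(x_i,x_i'),\qquad&\zeta_{i+1}&=y+\sat_{R_j}(\hat\zeta_i-y),
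\end{aligned}
\end{equation}
and return $(x_Q,\zeta_Q)$.

\begin{lemma}\label{lem:rec}
Let $f$ be convex and $1$-smooth, and let $(x,\zeta)=\mathcal A_j(y,\ell)$.
\begin{enumerate}
\item The point $x$, and every point at which $f$ or $\nabla f$ is evaluated, lies in $\B(y,2R_j)$. If $j\ge1$, then $f(x)\le f(y)$.
\item Suppose that $f-\inf f\le E$ on $\B(y,2R_j)$, where $E\ge\epsilon_0$, and that $Q\ge M+M\log(E/\epsilon_0)$. Then every $w$ with $f(w)\le\ell$ satisfies $\|\zeta-w\|\le\|y-w\|$, and
\begin{equation}\label{eq:alt}
f(x)\le\ell+\epsilon_j\qquad\text{or}\qquad\|\zeta-w\|^2\le\|y-w\|^2-R_j^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j=0$ and $g=\nabla f(y)$. Since $H\ge\|g\|e/R_0$, we have $\|x-y\|\le R_0$. If $e=0$, part 2 is trivial. Otherwise $\langle g,y-w\rangle\ge e$, and so
\[
\|\zeta-w\|^2\le\|y-w\|^2-e^2/H,\qquad f(x)\le\ell+e-e\|g\|^2/H+R_0^2/2 .
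\]
If $H=e^2/R_0^2$, the second alternative in \eqref{eq:alt} holds. If $H=\|g\|^2$, the first holds. If $H=R_0^2$, then $e\le R_0^2$, and again the first holds.

Now let $j\ge1$, and assume the lemma for $j-1$.

1) We always have $\|\zeta_i-y\|\le R_j$. If $\|x_i-y\|\le2R_j$, then
\[
\|y_i-y\|\le2R_j-\tau R_j\le2R_j-2R_{j-1},
\]
because $M\ge4$. Thus $\B(y_i,2R_{j-1})\subset\B(y,2R_j)$. The larger ball therefore contains all evaluation points of the inner call, as well as $x_i'$ and $x_{i+1}$. By \eqref{eq:sel}, $f(x_i)$ is nonincreasing.

2) Put $w_i=(1-\tau)x_i+\tau w$. Convexity gives $f(w_i)\le\ell_i$, and
\[
y_i-w_i=\tau(\zeta_i-w),\qquad\zeta_i'-w_i=\tau(\hat\zeta_i-w).
\]
Let $P(\zeta)=\|y-w\|^2-\|\zeta-w\|^2$. Apply the induction hypothesis with $w_i$, and use $M^2R_{j-1}^2=R_j^2/M$. We obtain $P(\hat\zeta_i)\ge P(\zeta_i)$, and
\begin{equation}\label{eq:alt2}
f(x_i')\le\ell_i+\epsilon_{j-1}\qquad\text{or}\qquad P(\hat\zeta_i)\ge P(\zeta_i)+R_j^2/M .
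\end{equation}

Next consider the saturation. If $u=\hat\zeta_i-y$ has norm greater than $R_j$ and $s=R_j/\|u\|$, then
\[
P(y+su)=sP(y+u)+s(1-s)\|u\|^2\ge sP(\hat\zeta_i)+(1-s)R_j^2 .
\]
Hence $P(\zeta_{i+1})\ge\min\{P(\hat\zeta_i),R_j^2\}$ in all cases. It follows that $P(\zeta_Q)\ge0$. It also follows that $P(\zeta_Q)\ge R_j^2$ if the second alternative in \eqref{eq:alt2} occurs at least $M$ times.

Otherwise the first alternative occurs at least $Q-M$ times. Each time, \eqref{eq:sel} gives
\[
f(x_{i+1})-\ell\le(1-\tau)(f(x_i)-\ell)+2\epsilon_{j-1}.
\]
The other iterations do not increase $f(x_i)$, and $f(y)-\ell\le f(y)-f(w)\le E$. Therefore
\[
f(x_Q)-\ell\le2M\epsilon_{j-1}+(1-\tau)^{Q-M}E\le2M\epsilon_{j-1}+\epsilon_0\le\epsilon_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
The condition $a>\ac$ is equivalent to $2a>(p-2)(1-\frac{3a}2)$. We can therefore fix an integer $m=m(p,a)\ge1$ such that
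\begin{equation}\label{eq:nu}
\nu:=\frac ap-\frac{p-2}{2p}\Bigl(\frac1m+\bigl(1-\tfrac{3a}2\bigr)_+\Bigr)>0 .
\end{equation}

\textbf{The iteration.} We restart $\mathcal A_m$ in epochs $s=0,1,\dots$, as is customary under growth conditions \cite{nn}. In epoch $s$, put
\begin{equation}\label{eq:epoch}
\varepsilon=(3/4)^s,\qquad\rho=2\Gamma\varepsilon^{1/p}.
\end{equation}
Let $M\ge4$ be the least integer with $M^{2m}\ge8\cdot3^m\rho^2/\varepsilon$, and choose $R_0$ so that $R_m=\rho$. Then $\epsilon_m=2\cdot3^mM^{-2m}\rho^2\le\varepsilon/4$. Let $E=13\Gamma^2$ and $Q=M+\lceil M\log(E/\epsilon_0)\rceil$. These choices satisfy
\begin{equation}\label{eq:MQ}
M\le C\varepsilon^{-(p-2)/(2pm)},\qquad Q/M\le C(1+s).
\end{equation}
The epoch replaces the current point $y$ by the output $x$ of $\mathcal A_m(y,f(y)-\varepsilon/2)$.

\textbf{Convergence.} Suppose $f\in\mathcal C_n$ and $f(y)-f^\star\le\varepsilon$. By \eqref{eq:growth}, $\|y-\theta^\star\|\le\rho/2$, and so $f-f^\star\le E$ on $\B(y,2\rho)$. If $f(y)-f^\star<\varepsilon/2$, the same holds for $x$. Otherwise Lemma~\ref{lem:rec} applies with $w=\theta^\star$. The second alternative in \eqref{eq:alt} is impossible, since $\|y-\theta^\star\|<R_m$. In both cases $f(x)-f^\star\le3\varepsilon/4$. By induction and \eqref{eq:growth}, the starting points of the epochs converge to $\theta^\star$.

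\textbf{Cost.} Let each call begin and end at its center. A call of level $j\ge1$ visits $x_i$, $y_i$ and $x_i'$ in each of its iterations, and finally returns to $y$. Apart from its inner calls, it makes at most $4Q$ steps of length at most $4R_j$. Level $0$ makes no steps. An epoch contains $Q^{m-j}$ calls of level $j$, and one last step from $y$ to $x$. By \eqref{eq:nu} and \eqref{eq:MQ}, its cost is at most
\[
C\rho^aQ\sum_{i=0}^{m-1}\bigl(QM^{-3a/2}\bigr)^i
\le C\rho^a\Bigl(\frac QM\Bigr)^mM^{1+m(1-3a/2)_+}
\le C(1+s)^m(3/4)^{\nu s}.
\]
Summing over $s$ gives $S\le C$.

\textbf{Admissibility.} The order of operations does not depend on $f$, and every operation is locally Lipschitz. Store points relative to $\theta_0$, and values and levels relative to $f(\theta_0)$. Each of the $m$ levels needs a bounded number of vectors and scalars. The method thus has the form \eqref{eq:iter} with $d_0\le Cn$. Condition (i) follows from part 1 of Lemma~\ref{lem:rec}, and (iii) was shown above. For $f\equiv0$, every routine returns $(y,y)$ without moving, which gives (ii). Lemma~\ref{lem:real} completes the proof.
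\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 4]
We keep the epochs \eqref{eq:epoch} and use the ellipsoid method, in the following form \cite{ny,gls}. If $B$ is invertible and $\xi=B^\top g/\|B^\top g\|$, put
\[
o^+=o-\frac{B\xi}{n+1},\qquad B^+=\frac{n}{\sqrt{n^2-1}}\,B\Bigl(I-\bigl(1-\sqrt{\tfrac{n-1}{n+1}}\bigr)\xi\xi^\top\Bigr).
\]
Then $o^++B^+\B(0,1)$ contains all $w\in o+B\,\B(0,1)$ with $\langle g,o-w\rangle\ge0$, and the volume is multiplied by at most $\exp(-1/(2n+2))$.

Start with $o=x=y$ and $B=\rho I$. Repeat this update with
\[
y'=y+\sat_\rho(o-y),\qquad g=\nabla f(y')+\frac{8\rho^2}{\varepsilon}(o-y'),\qquad\xi=\frac{B^\top g}{\max\{\|B^\top g\|,\varepsilon/4\}},
\]
each time replacing $x$ by $\sel_{\varepsilon/4}(x,y')$. These operations are locally Lipschitz. All evaluation points lie in $\B(y,\rho)$, the value $f(x)$ never increases, and nothing moves if $f\equiv0$.

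Let $f\in\mathcal C_n$ and $f(y)-f^\star\le\varepsilon$. Every $w\in\B(\theta^\star,\sqrt\varepsilon/2)$ lies in $\B(y,\rho)$ and has $f(w)-f^\star\le\varepsilon/8$. Moreover $\|\nabla f(y')\|\le2\rho$ and $\langle o-y',y'-w\rangle\ge0$. As long as $f(y')-f^\star>\varepsilon/2$, we get
\[
\langle g,o-w\rangle\ge\frac{3\varepsilon}8-2\rho\|o-y'\|+\frac{8\rho^2}{\varepsilon}\|o-y'\|^2\ge\frac\varepsilon4 .
\]
By induction, the ellipsoid contains all these $w$, so $\|B^\top g\|\ge\varepsilon/4$ and $\xi$ is a unit vector. Comparing volumes, this can continue for at most $2n(n+1)\log(2\rho/\sqrt\varepsilon)$ updates. After $Cn^2(1+s)$ updates, \eqref{eq:sel} therefore gives $f(x)-f^\star\le3\varepsilon/4$.

Each update takes two steps of length at most $2\rho$. The iteration is thus admissible, with $d_0\le Cn^2$ and $S\le Cn^2\sum_s(1+s)(3/4)^{as/p}\le Cn^2$. Apply Lemma~\ref{lem:real}.
\end{proof}

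\subsection{An autonomous flow}

Part of the gain on convex objectives needs neither time dependence nor extra states. It is enough to let the friction of the scaled heavy-ball flow vanish with the velocity. Such closed-loop damping is studied without scaling in \cite{abc}, and Lyapunov functions of the type used below appear in \cite{shi}.

\begin{proposition}\label{prop:aut}
Let $\sigma=(p-2)/p$, $a>\sigma$ and $f\in\mathcal C_n$. Then $(\theta^\star,0)$ is globally finite-time stable for
\begin{equation}\label{eq:aut}
\dot\theta=\|z\|^\alpha v,\qquad\dot v=-\|z\|^\alpha\bigl(\nabla f(\theta)+\min\{1,\|v\|\}^\sigma v\bigr).
\end{equation}
With $v_0=0$, the settling time on $\mathcal C_n$ is at most $C$. After a constant change of time unit, \eqref{eq:aut} is an $\alpha$-flow.
\end{proposition}

\begin{proof}
The last claim follows from Lemma~\ref{lem:basic}. Let a prime denote differentiation along \eqref{eq:aut} without the factor $\|z\|^\alpha$. The energy $E=f-f^\star+\frac12\|v\|^2$ is proper, and $E'=-\min\{1,\|v\|\}^\sigma\|v\|^2$. By LaSalle's principle, every unscaled trajectory enters $\{E\le1\}$. Since $z$ stays bounded, so does every scaled trajectory, in finite time.

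On $\{0<E\le1\}$ we have $E'\le-\frac12\|v\|^{2+\sigma}$. Let $P=\langle v,\theta-\theta^\star\rangle$. By \eqref{eq:growth}, $|P|\le CE^{1-\sigma/2}$. Convexity and Young's inequality give
\[
P'\le\tfrac32\|v\|^2-E+\Gamma\|v\|^{1+\sigma}E^{1/p}\le-\tfrac12E+C\|v\|^2 .
\]
For a small constant $\epsilon>0$, the function $V=E+\epsilon E^{\sigma/2}P$ lies between $E/2$ and $2E$. Using Young's inequality again,
\[
V'\le-\tfrac14\|v\|^{2+\sigma}+\epsilon\bigl(-\tfrac14E^{1+\sigma/2}+C\|v\|^{2+\sigma}\bigr)\le-cV^{1+\sigma/2}.
\]
Finally $\|z\|^2\le2E$, so $\dot V\le-cV^{1-(a-\sigma)/2}$. Hence $V$ reaches zero within time $C$. Lyapunov stability follows from $\dot E\le0$.
\end{proof}

\section{Numerical illustration}\label{sec:num}

The table evaluates the proved thresholds; no simulation is involved. Each entry is the value that $|\alpha|$ must exceed, so a smaller entry permits a more regular vector field.

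\begin{center}
\begin{tabular}{l|c|ccccc}
 & formula & $p=5/2$ & $p=3$ & $p=4$ & $p=6$ & $p\to\infty$\\\hline
Sufficient condition of \cite{zhou} & $2(p-2)/p$ & $2/5$ & $2/3$ & none & none & none\\
General objectives, sharp & $(p-2)/(p-1)$ & $1/3$ & $1/2$ & $2/3$ & $4/5$ & $1$\\
Convex, flow \eqref{eq:aut}, sufficient & $(p-2)/p$ & $1/5$ & $1/3$ & $1/2$ & $2/3$ & $1$\\
Convex objectives, sharp & $2(p-2)/(3p-2)$ & $2/11$ & $2/7$ & $2/5$ & $1/2$ & $2/3$
\end{tabular}
\end{center}

For example, take $p=4$ and square-root feedback, $\alpha=-1/2$. For small $\mu$, every flow has a settling time on $\mathcal F_n$ that grows at least like a power of $n$. On $\mathcal C_n$, the choice $m=5$ gives $\nu=1/80$ in \eqref{eq:nu}, and the settling time is bounded. The last column shows that the H\"older exponent $1/3$ suffices on convex objectives for every finite $p$, with a flow that depends on $p$. No larger exponent gives a dimension-free bound for all $p$ and $\mu$.

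\section{Conclusion}

We determined the scaling exponents for which a H\"older gradient--momentum flow, possibly time-varying, can have a dimension-free settling time on smooth objectives that are gradient dominated of order $p>2$ with a small constant. The condition is $|\alpha|>(p-2)/(p-1)$ in general, and $|\alpha|>2(p-2)/(3p-2)$ under convexity. The flow attaining the second threshold amplifies very small signals, and we make no claim about its robustness to noise. For autonomous flows that are finite-time stable on convex objectives, our results place the threshold between $2(p-2)/(3p-2)$ and $(p-2)/p$. Its exact value remains open.

\end{document}
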